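\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On optimal mixing by finite-to-one and H\"older mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transportation of $n$ atomless measures to one target by a common mapping. We prove that the Monge and Kantorovich values are equal on arbitrary Souslin spaces for every cost with values in $[0,+\infty]$ that is continuous in the second variable. For an atomless target, mappings that are at most $n$-to-one suffice. For costs with an integrable majorant, the same value is obtained with continuous mappings if the support of the target is a Peano continuum, and with H\"older mappings if the target is uniform on a cube and the sources satisfy a Frostman condition. We find the critical H\"older exponent.
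\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on spaces $X$ and $Y$, and let $c$ be a function on $X\times Y$. The Kantorovich problem is to minimize $\int c\,d\pi$ over the set $\Pi(\mu,\nu)$ of measures with projections $\mu$ and $\nu$. The Monge problem admits only those $\pi$ that lie on graphs of mappings. Pratelli \cite{Pratelli} proved that on Polish spaces the two values agree if $\mu$ is atomless and $c$ is continuous with values in $[0,+\infty]$. More general spaces are treated in \cite{BKP}.

In the problem of optimal mixing, one plan or one mapping has to carry each of the measures $\mu_1,\dots,\mu_n$ to $\nu$. Sokolov \cite[Theorem 4.2]{Sokolov} proved that the Kantorovich minimum equals the infimum over Borel mappings when $X$ and $Y$ are compact Souslin spaces, all the measures are atomless, and $c$ is finite and continuous. This is the theorem that we strengthen.

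Wang and Zhang \cite{WZ} allow each source its own target, and prove the equality of values under the more restrictive assumption that the sources are jointly atomless. For the related martingale problem, Monge plans were shown to be dense on the line in \cite{NWZ}, and the case of one countably supported marginal is considered in \cite{Ercan}. In the recent paper \cite{GSCBK}, common transport kernels are approximated by neural networks. These networks have an additional random input and reproduce the target only approximately.

For a single source, more is known about regular mappings. Brenier and Gangbo \cite{BG} approximate couplings of Lebesgue measure by volume-preserving diffeomorphisms. Continuous mappings with a prescribed image measure are constructed in \cite{Kellerer2,Schoenfeld}, and H\"older ones in \cite{RY}. See also \cite{Kellerer1} for a topological version of Lyapunov's theorem.

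We improve both the hypotheses and the conclusion of Sokolov's theorem.
\begin{enumerate}
\item The equality holds without compactness, without finiteness or growth conditions on $c$, and without continuity of $c$ in $x$. If $\nu$ is atomless, it is enough to use mappings that are at most $n$-to-one outside a null set (Theorem \ref{main}). The number $n$ cannot be lowered in general.
\item Let $X\subset\R^d$, let $\nu$ be Lebesgue measure on $[0,1]^k$, and let $c$ have an integrable majorant depending on $x$. If $\mu_i(B(x,t))\le Ct^s$, it is enough to use $\alpha$-H\"older mappings, for any $\alpha\in(0,1]$ with $\alpha k<s$. This threshold is exact for every family of sources (Theorem \ref{holder}). For example, for arbitrary bounded densities one can use Lipschitz mappings if $k<d$, and any exponent $\alpha<1$ if $k=d$.
\item For the same costs and arbitrary atomless sources on a metrizable space, continuous mappings suffice whenever the support of $\nu$ is a Peano continuum (Theorem \ref{continuous}).
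\end{enumerate}
In all three statements the constraints $\mu_i\circ T^{-1}=\nu$ hold exactly. The first construction differs from the other two, and we do not claim that one mapping has both kinds of properties.

In section 2, we state the problems and show that an optimal plan exists. In section 3, we prove a finite-to-one form of Lyapunov's theorem. In section 4, we prove the equality of values for general costs. Section 5 is devoted to H\"older and continuous mappings.

\section{The two problems and the existence of an optimal plan}

Throughout, $X$ and $Y$ are Souslin spaces, $\mu_1,\dots,\mu_n$ are atomless Borel probability measures on $X$, and $\nu$ is a Borel probability measure on $Y$. We put $\mu=(\mu_1+\dots+\mu_n)/n$ and write $\lambda$ for Lebesgue measure. We use the following standard facts about Souslin spaces \cite{Bogachev}: Borel measures are Radon, compact sets are metrizable, conditional measures exist, and an atomless probability measure is isomorphic mod $0$ to $\lambda$ on $[0,1]$.

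A \emph{cost function} is a Borel function $c:X\times Y\to[0,+\infty]$ such that $c(x,\cdot)$ is continuous for every $x$. Let $\mathcal T(\vec\mu,\nu)$ be the set of Borel mappings $T:X\to Y$ with $\mu_i\circ T^{-1}=\nu$ for all $i$, and let
$$
\Pi(\vec\mu,\nu)=\Big\{\pi\in\Pi(\mu,\nu):\ \int\pi^x\,\mu_i(dx)=\nu,\ \ 1\le i\le n\Big\}.
$$
The Kantorovich and Monge values are
\begin{equation}\label{values}
K_c=\inf_{\pi\in\Pi(\vec\mu,\nu)}\int c\,d\pi,\qquad
M_c=\inf_{T\in\mathcal T(\vec\mu,\nu)}\int c(x,T(x))\,d\mu .
\end{equation}
Clearly $K_c\le M_c$ and $\mu\otimes\nu\in\Pi(\vec\mu,\nu)$.

Let $r\le n$ be the dimension of the linear span of the $\mu_i$. We number the measures so that $\mu_1,\dots,\mu_r$ is a basis, and put
$$
\rho=\Big(\frac{d\mu_1}{d\mu},\dots,\frac{d\mu_r}{d\mu}\Big),\qquad \one=(1,\dots,1)\in\R^r .
$$
Each $\mu_i$, and also $\mu$, is a combination of $\mu_1,\dots,\mu_r$ with coefficients of sum $1$. Hence the constraints need only be checked for $i\le r$. Also, there are a linear functional $\ell$ and a Borel version of $\rho$ such that
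\begin{equation}\label{ell}
\ell(\one)=1,\qquad \ell(\rho(x))=1,\qquad |\rho(x)|\le n\quad\text{for all }x.
\end{equation}

\begin{definition}
A finite non-negative measure $\sigma$ on $X$ is \emph{balanced} if $\int\rho\,d\sigma=\sigma(X)\one$. A Borel set $E$ is balanced if $\mu|_E$ is. A finite non-negative measure $\gamma$ on $X\times Y$ is balanced if almost all its conditional measures $\gamma^y$ are.
\end{definition}

Thus $\Pi(\vec\mu,\nu)$ consists of the balanced elements of $\Pi(\mu,\nu)$. The existence theorem in \cite{Sokolov} assumes that the densities are continuous almost everywhere. On Souslin spaces this is not needed.

\begin{lemma}\label{polish}
There are Borel sets $X'\subset X$ and $Y'\subset Y$ of full measure, and Polish topologies on them with the same Borel sets, such that $\rho$ is continuous on $X'$ and $c$ is continuous on $X'\times Y'$. In particular, the infimum $K_c$ is attained.
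\end{lemma}

\begin{proof}
Take disjoint compact sets $Y_m$ whose union $Y'$ has full measure. The Borel $\sigma$-algebra of the Polish space $C(Y_m,[0,+\infty])$ is generated by evaluations. Therefore $x\mapsto\big(\rho(x),(c(x,\cdot)|_{Y_m})_m\big)$ is a Borel mapping into a Polish space. By Lusin's theorem it is continuous on each of countably many disjoint compact sets $X_l$ whose union $X'$ has full measure. Give $X'$ and $Y'$ the topologies of disjoint sums. Then $\rho$ and $c$ are continuous, $\Pi(\vec\mu,\nu)$ is closed in the weakly compact set $\Pi(\mu,\nu)$, and $\pi\mapsto\int c\,d\pi$ is lower semi-continuous.
\end{proof}

\section{Mixing by finite-to-one mappings}

The first lemma is a countable form of the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW,Edwards}. We include its proof, which follows Lindenstrauss \cite{Lind}.

\begin{lemma}\label{dww}
Let $\sigma$ be a finite atomless measure, and let $g_j\ge0$ be at most countably many measurable functions with $\sum_jg_j=1$. Let $f_j$ be bounded measurable functions with values in Euclidean spaces. Then there is a partition, up to a null set, into sets $E_j\subset\{g_j>0\}$ such that
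$$
\sigma(E_j)=\int g_j\,d\sigma,\qquad \int_{E_j}f_j\,d\sigma=\int g_jf_j\,d\sigma .
$$
\end{lemma}

\begin{proof}
Consider the sequences $(h_j)$ in $L^\infty(\sigma)$ such that $h_j\ge0$, $\sum h_j\le1$, $h_j=0$ on $\{g_j=0\}$, and $\int(h_j-g_j)(1,f_j)\,d\sigma=0$. They form a non-empty convex set, compact in the product of the weak$^*$ topologies. Integration shows that $\sum h_j=1$ for each of them.

Take an extreme point. If some $h_j$ is not an indicator, there are $l\ne j$, $\delta>0$ and a set $D$ of positive measure on which $h_j,h_l\ge\delta$. Since $L^\infty(D)$ is infinite-dimensional, it contains $\varphi\ne0$ with $|\varphi|\le\delta$ and $\int\varphi\,(1,f_j,f_l)\,d\sigma=0$. The perturbations $(h_j\pm\varphi,h_l\mp\varphi)$ contradict extremality.
\end{proof}

We say that a mapping has \emph{multiplicity at most $r$} if its restriction to some Borel set of full $\mu$-measure takes each value at most $r$ times. The bound in the next proposition is the continuous counterpart of the bound for discrete plans in \cite[section 3]{Sokolov}.

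\begin{proposition}\label{finite}
Let $\nu$ be atomless, let $E\subset X$ be balanced, and let $F\subset Y$ be a Borel set with $\nu(F)=\mu(E)>0$. Then there is a Borel mapping $T:E\to F$ of multiplicity at most $r$ that takes every $\mu_i|_E$ to $\nu|_F$.
\end{proposition}

\begin{proof}
Normalize the measures and identify both $E$ and $F$ with $([0,1],\lambda)$. Then transfer the first measure to the graph of $\rho$. In this way we may assume that $\mu$ is an atomless balanced probability measure on the convex compact set
$$
\Omega=[0,1]\times\{v\in\R^r:\ |v|\le n,\ \ell(v)=1\},
$$
and that $\rho$ is the projection to the second factor. The set $\Pi$ of balanced elements of $\Pi(\mu,\lambda)$ is non-empty, compact and metrizable. On $\Pi$ define
$$
D_1(\pi)=\inf_f\int|y-f(x)|\,d\pi,\qquad
D_2(\pi)=\inf_{f_1,\dots,f_r}\int\min_j|x-f_j(y)|\,d\pi,
$$
where $f:\Omega\to[0,1]$ and $f_j:[0,1]\to\Omega$ are continuous. Both functionals are upper semi-continuous, so their zero sets are $G_\delta$. By approximation in $L^1$, the infima do not change if Borel functions are admitted.

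It follows that $D_1(\pi)=0$ exactly when $\pi$ lies on the graph of a Borel mapping. Likewise, $D_2(\pi)=0$ exactly when almost every $\pi^y$ is supported on at most $r$ points. Indeed, such points can be enumerated measurably, while $\inf_{x_1,\dots,x_r}\int\min_j|x-x_j|\,d\pi^y>0$ if the support has more than $r$ points.

We show that both zero sets are dense. Fix $\pi\in\Pi$, a finite Borel partition $\{A_l\}$ of $\Omega$ and a finite partition of $[0,1]$ into intervals $B_j$ of positive length. It suffices to find in each zero set a plan that agrees with $\pi$ on all the sets $A_l\times B_j$. The measures $\sigma_j=\pi(\cdot\times B_j)=g_j\mu$ are balanced, and $\sum g_j=1$.

Lemma \ref{dww} gives a partition into balanced sets $E_j$ with $\mu(E_j\cap A_l)=\sigma_j(A_l)$. By the same lemma, every balanced set splits into two balanced sets of equal measure. Halve $E_j$ repeatedly and read the successive halves as binary digits. After an affine change of variable, this gives a mapping $E_j\to B_j$ that takes $\rho\mu|_{E_j}$ to $\one\lambda|_{B_j}$. Together these mappings define the required plan with $D_1=0$.

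Next, the balanced probability measures on $\Omega$ form a convex metrizable compact set. Each of its extreme points $\sigma$ is supported on at most $r$ points (cf.\ \cite{Dubins}). Otherwise there would be a non-zero $\varphi\in L^\infty(\sigma)$ with $|\varphi|\le1$ and $\int\varphi\rho\,d\sigma=0$, and by \eqref{ell} the measures $(1\pm\varphi)\sigma$ would be balanced probability measures. By Choquet's theorem, $\sigma_j/\lambda(B_j)$ is the barycenter of a probability measure on the extreme points. Representing that measure as a Borel image of the uniform distribution on $B_j$, we get $\sigma_j=\int_{B_j}\sigma^y\,dy$ with extreme $\sigma^y$. The plan $\sigma^y(dx)\,dy$ is the required plan with $D_2=0$.

By Baire's theorem, $D_1(\pi)=D_2(\pi)=0$ for some $\pi\in\Pi$. Let $T$ be the corresponding mapping. For $\mu$-a.e.\ $x$, the support of $\pi^{T(x)}$ has at most $r$ points and contains $x$. Hence $T$ has multiplicity at most $r$.
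\end{proof}

\begin{remark}
Suppose that there are disjoint Borel sets $A_i$ with $\mu_i(A_i)>1-1/n$. This holds, for instance, for Gaussian measures with unit covariance and distant means. Let $T\in\mathcal T(\vec\mu,\nu)$ and $\mu(X_0)=1$. The Souslin sets $T(A_i\cap X_0)$ have $\nu$-measure greater than $1-1/n$, so they have a common point. Thus no admissible mapping has multiplicity less than $n$.
\end{remark}

\section{The equality of values for general cost functions}

For one source, a plan can be cut into rectangles on which $c$ is almost constant. For several sources these pieces need not be balanced. Compactness allows one to avoid the difficulty by using whole strips $X\times B$. The following lemma takes the place of compactness.

\begin{lemma}\label{split}
Let $X$ and $Y$ be Polish, let $c:X\times Y\to[0,+\infty]$ be continuous, and let $\varepsilon>0$. Call an open rectangle $A\times B$ \emph{small} if $c$ is bounded on it and $|c(x,y)-c(x,y')|\le\varepsilon$ for $x\in A$, $y,y'\in B$. Then every $\pi\in\Pi(\vec\mu,\nu)$ of finite cost is a countable sum of balanced measures, each concentrated on a small rectangle.
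\end{lemma}

\begin{proof}
Fix countable bases in $X$ and $Y$. List the small rectangles $A_j\times B_j$ in which $B_j$ is a basic set and $A_j$ is a finite union of basic sets. If $c(\cdot,y)$ is finite on a compact set $K$, then by continuity one of these rectangles contains $K\times\{y\}$.

Let $\gamma\le\pi$ be balanced. For almost every $y$, the measure $\gamma^y$ is balanced and $c(\cdot,y)<\infty$ holds $\gamma^y$-a.e. For such $y$, inner regularity gives
\begin{equation}\label{inner}
\inf\{\gamma^y(X\setminus A_j):\ y\in B_j\}=0 .
\end{equation}
Define the Borel functions
$$
M_j(y)=\int_{A_j}\rho\rho^{\top}d\gamma^y,\qquad e_j(y)=\int_{X\setminus A_j}\rho\,d\gamma^y,\qquad w_j(y)=M_j(y)^+e_j(y),
$$
where $M^+$ denotes the Moore--Penrose inverse. Let $H$ be the range of $M=\int\rho\rho^\top d\gamma^y$. Then $M$ is positive definite on $H$, and $\rho\in H$ holds $\gamma^y$-a.e. So $e_j(y)\in H$, and $M_j(y)$ vanishes on $H^\perp$. When $\gamma^y(X\setminus A_j)$ is small, $M_j(y)$ is close to $M$ and $e_j(y)$ is close to $0$. By \eqref{inner}, there is therefore an index $j$ with
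$$
y\in B_j,\qquad M_j(y)w_j(y)=e_j(y),\qquad |w_j(y)|\le1/n .
$$
Let $Y_j$ be the Borel set of those $y$ for which $j$ is the first such index, and put
$$
p_j(x,y)=\tfrac12\,I_{A_j}(x)\,I_{Y_j}(y)\,\big(1+\langle\rho(x),w_j(y)\rangle\big)\in[0,1].
$$
For almost every $y\in Y_j$ we have
$$
\int p_j\rho\,d\gamma^y=\tfrac12\Big(\int_{A_j}\rho\,d\gamma^y+e_j(y)\Big)=\tfrac12\one .
$$
Applying $\ell$, we get $\int p_j\,d\gamma^y=\frac12$. Hence $p_j\gamma$ is balanced and concentrated on $A_j\times B_j$. The remainder $\gamma-\sum_jp_j\gamma$ is non-negative, balanced, and has half the mass of $\gamma$. It remains to start with $\gamma=\pi$ and repeat the construction for the successive remainders.
\end{proof}

\begin{theorem}\label{main}
Let $X$ and $Y$ be Souslin spaces, let $\mu_1,\dots,\mu_n$ be atomless Borel probability measures on $X$, and let $\nu$ be a Borel probability measure on $Y$. Let $c:X\times Y\to[0,+\infty]$ be Borel and continuous in $y$. Then
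\begin{equation}\label{mininf}
\min_{\pi\in\Pi(\vec\mu,\nu)}\int c\,d\pi=\inf_{T\in\mathcal T(\vec\mu,\nu)}\int c(x,T(x))\,d\mu .
\end{equation}
If $\nu$ is atomless, the infimum can be restricted to mappings of multiplicity at most $r=\dim\operatorname{span}(\mu_1,\dots,\mu_n)$.
\end{theorem}

\begin{proof}
Replacing $(Y,\nu)$ by $(Y\times[0,1],\nu\otimes\lambda)$ if necessary, we may assume that $\nu$ is atomless. If $K_c=+\infty$, the mapping given by Proposition \ref{finite} for $E=X$, $F=Y$ will do. Let $K_c<+\infty$. By Lemma \ref{polish}, we may assume that the spaces are Polish and $c$ is continuous.

Fix $\varepsilon>0$ and an optimal plan $\pi$. By Lemma \ref{split}, $\pi=\sum_j\pi_j$, where $\pi_j$ is balanced, has mass $m_j>0$ and is concentrated on a small rectangle $A_j\times B_j$. Choose $y_j\in B_j$. Write the projections of $\pi_j$ as $g_j\mu$ and $b_j\nu$, so that $\sum g_j=1$ and $\sum b_j=1$.

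Apply Lemma \ref{dww} to $\mu$, $(g_j)$ and $f_j=(\rho,\,I_{A_j}c(\cdot,y_j))$. We obtain a partition of $X$, up to a null set, into balanced sets $E_j\subset A_j$ with
$$
\mu(E_j)=m_j,\qquad \int_{E_j}c(x,y_j)\,d\mu=\int c(x,y_j)\,d\pi_j .
$$
The same lemma for $\nu$ and $(b_j)$ gives a partition of $Y$, up to a null set, into sets $F_j\subset B_j$ with $\nu(F_j)=m_j$.

Define $T$ on $E_j$ as the mapping $E_j\to F_j$ of Proposition \ref{finite}. Then $T\in\mathcal T(\vec\mu,\nu)$. Since the $F_j$ are disjoint, $T$ has multiplicity at most $r$. Finally,
$$
\int c(x,T(x))\,d\mu\le\sum_j\int c(x,y_j)\,d\pi_j+\varepsilon\le\int c\,d\pi+2\varepsilon .
$$
Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

\section{The equality of values for H\"older and continuous mappings}

Partitions given by Lyapunov's theorem do not produce continuous mappings, so we use another construction. We first choose a random mapping under which all the sources have almost constant H\"older densities. We then make these densities exactly constant by solving a system of Jacobian equations.

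In this section $X$ is a Souslin metric space, so it is separable and bounded Lipschitz functions are dense in $L^1(\mu)$. We first take as the target the torus $\T=\R^k/\mathbb Z^k$ with the measure $\lambda$. Fix a continuous mapping $\zeta:X\to\R^d$ and numbers $s,\alpha$ such that
\begin{equation}\label{frostman}
\mu\big(\zeta^{-1}(B(v,t))\big)\le Ct^s\quad(v\in\R^d,\ t>0),\qquad 0<\alpha\le1,\qquad \alpha k<s .
\end{equation}

It is a familiar principle that irregular random functions have regular occupation densities \cite{GH}. We need a version with parameters. Its proof, by concentration at each scale and a union bound over a net, follows the method of Shmerkin and Suomala \cite{SS}. We use McDiarmid's inequality \cite{McD}: if a function $f$ of independent random variables changes by at most $c_j$ when the $j$-th variable is changed, then
$$
\mathbb P(|f-\mathbb Ef|>t)\le2\exp\Big(-2t^2\Big/\sum_jc_j^2\Big).
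$$
For bounded $f$, it extends to countably many variables by martingale convergence.

\begin{lemma}\label{random}
There is $\theta=\theta(s,k,\alpha)\in(0,1)$ with the following property. Let $\mathcal A$ be the product of $\T$ and a closed Euclidean ball. Let $G:X\times\mathcal A\to\T$ and $W:X\times\mathcal A\to\R^N$ be bounded Borel mappings, Lipschitz in $a\in\mathcal A$ uniformly in $x$. Then for every $\eta>0$ there are an $\alpha$-H\"older mapping $Z:\R^d\to\T$ and bounded Borel functions $h_m$ on $X\times\T$ such that:

1) $h_m(x,\cdot)$ is a probability density vanishing outside the ball of radius $C2^{-m}$ with center $Z(\zeta(x))$;

2) uniformly in $a\in\mathcal A$,
$$
\int h_m(x,G(x,a))\,W(x,a)\,d\mu\longrightarrow\int W(x,a)\,d\mu+R(a),\qquad \|R\|_{C^\theta(\mathcal A)}\le\eta .
$$
\end{lemma}

\begin{proof}
Fix $\kappa\in(\alpha,s/k)$ and put $\beta=(s/\kappa-k)/4>0$. For a small $\delta\in(0,1)$ let
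$$
\delta_m=\delta2^{-m/\kappa},\qquad t_m=\delta^{s/4}2^{-\beta m},\qquad\text{so that}\quad 2^{mk}\delta_m^s=t_m^4 .
$$
The constants $C$ below do not depend on $m$ or $\delta$. Adding a coordinate, we assume that one component of $W$ is identically $1$.

\emph{The random mapping.} For each $m\ge0$, divide $\R^d$ into a grid of cubes $Q$ of side $\delta_m$. Let $\phi_Q:\R^d\to[0,1]$ be a $(2/\delta_m)$-Lipschitz function equal to $1$ on $Q$ and to $0$ outside the concentric cube $2Q$. Take independent vectors $U_{m,Q}$, uniform on $[0,1]^k$, and put
$$
\xi_m=\sum_Q\phi_QU_{m,Q},\qquad Z_m=\sum_{l<m}2^{-l}\xi_l,\qquad Z=\sum_{l\ge0}2^{-l}\xi_l .
$$
We regard $Z_m$ and $Z$ as mappings to $\T$. A point lies in at most $3^d$ cubes $2Q$ of a given level. Hence $|\xi_m|\le C_0/2$ with $C_0=2\cdot3^d\sqrt k$, and $\xi_m$ is $(C/\delta_m)$-Lipschitz. Its $\alpha$-H\"older seminorm is thus at most $C\delta_m^{-\alpha}$. Since $\alpha<\kappa$, every realization of $Z$ is $\alpha$-H\"older.

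For $v\in\R^d$, let $g_m(v,\cdot)$ be the density on $\T$ of the tail $\sum_{l\ge m}2^{-l}\xi_l(v)$. This tail is the sum of $2^{-m}U_{m,Q}+2^{-m-1}U_{m+1,Q'}$, where $v\in Q\cap Q'$, and an independent vector. So $g_m(v,\cdot)$ is an average of translates of a periodized product of trapezoidal densities. Consequently $g_0\equiv1$, $g_m\le2^{mk}$, and $g_m(v,\cdot)$ is $C2^{m(k+1)}$-Lipschitz and vanishes outside the closed ball $B(0,C_02^{-m})$. Put
$$
h_m(x,z)=g_m\big(\zeta(x),\,z-Z_m(\zeta(x))\big).
$$
Then 1) holds. The function $h_m$ depends only on the variables of levels less than $m$. For all $x$ and $z$, the average of $h_{m+1}(x,z)$ over the variables of level $m$ equals $h_m(x,z)$.

On $\mathcal A\times\T$ define
$$
\Lambda_m(a,z)=\int h_m(x,G(x,a)+z)\,W(x,a)\,d\mu .
$$
This function is $C2^{m(k+1)}$-Lipschitz for every realization, and $\Lambda_0=\int W\,d\mu$. We claim that for small $\delta$ the variables can be chosen, level by level, so that
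\begin{equation}\label{increment}
\|\Lambda_{m+1}-\Lambda_m\|_\infty\le t_m\qquad\text{for all }m\ge0 .
\end{equation}

\emph{The inductive step.} Assume that $\sum_mt_m\le1$, and that the levels less than $m$ have been chosen. Then the component $\Lambda_m^*$ of $\Lambda_m$ corresponding to the weight $1$ is at most $2$. Fix $(a,z)$ and let
$$
E=\{x:\ \dist(G(x,a)+z,\,Z_m(\zeta(x)))\le C_02^{-m}\}.
$$
For $x\in E$, the function $z'\mapsto h_m(x,G(x,a)+z')$ is a probability density supported in the ball $B=B(z,2C_02^{-m})$. Therefore
$$
\mu(E)\le\int_B\Lambda_m^*(a,z')\,dz'\le C2^{-mk}.
$$
For $x\notin E$ we have $h_{m+1}(x,G(x,a)+z)=0$, whatever the variables of level $m$ are. Thus a change of $U_{m,Q}$ changes $\Lambda_{m+1}(a,z)$ by at most $c_Q=C2^{mk}\mu(E\cap\zeta^{-1}(2Q))$. By \eqref{frostman} and the bounded overlap of the cubes $2Q$,
$$
\sum_Qc_Q^2\le C2^{2mk}\delta_m^s\,\mu(E)\le Ct_m^4 .
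$$
The mean of $\Lambda_{m+1}(a,z)$ is $\Lambda_m(a,z)$. McDiarmid's inequality, applied to each component, gives
$$
\mathbb P\big(|\Lambda_{m+1}(a,z)-\Lambda_m(a,z)|>t_m/2\big)\le C\exp(-t_m^{-2}/C).
$$
By the Lipschitz bound, \eqref{increment} follows from the estimate by $t_m/2$ on a net of mesh $t_m2^{-m(k+1)}/C$. Since $2^m\le t_m^{-1/\beta}$, there is such a net with at most $Ct_m^{-p}$ points, where $p$ does not depend on $m$ or $\delta$. So \eqref{increment} fails with probability at most $Ct_m^{-p}\exp(-t_m^{-2}/C)$. As $t_m\le\delta^{s/4}$, this is less than $1$ for all $m$ once $\delta$ is small. The claim is proved.

\emph{The limit.} Choose $\theta$ with $(k+1)\theta<\beta(1-\theta)$. Interpolating between \eqref{increment} and the Lipschitz bound, we get
$$
\sum_m\|\Lambda_{m+1}-\Lambda_m\|_{C^\theta}\le C\sum_mt_m^{1-\theta}2^{m(k+1)\theta}\le C\delta^{s(1-\theta)/4}.
$$
Taking $z=0$ and $\delta$ small gives 2).
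\end{proof}

Next we replace a plan by a regular one without disturbing the constraints.

\begin{lemma}\label{smooth}
Let $\pi\in\Pi(\vec\mu,\lambda)$ and $\varepsilon>0$. Let $c$ be a bounded Borel function on $X\times\T$, Lipschitz in $y$ uniformly in $x$. Then there is a function $q(x,y)$, which is a finite sum of products of bounded Lipschitz functions of $x$ and smooth functions of $y$, such that
\begin{equation}\label{q}
\inf q>0,\qquad\int q(x,y)\,dy\equiv1,\qquad\int q(x,y)\rho(x)\,d\mu\equiv\one,
\end{equation}
and $\big|\iint cq\,dy\,d\mu-\int c\,d\pi\big|<\varepsilon$.
\end{lemma}

\begin{proof}
Put $p(x,y)=\int\omega(y-y')\,\pi^x(dy')$, where $\omega$ is a smooth positive probability density on $\T$. Then $p\ge\tau:=\min\omega$, and $p$ satisfies \eqref{q}. If $\omega$ is sufficiently concentrated near $0$, the cost of $p$ differs from that of $\pi$ by less than $\varepsilon/2$.

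The components of $\rho$ are linearly independent, so the matrix $\int\rho\rho^\top d\mu$ is invertible. Approximating $\rho$ in $L^1(\mu)$ and applying a linear transformation, we find a bounded Lipschitz $\psi:X\to\R^r$ with $\int\rho\psi^\top d\mu=I$.

The family $\{p(x,\cdot)\}$ is precompact in $C(\T)$. So $p$ is uniformly close to a finite sum $\sum_lI_{A_l}(x)p(x_l,y)$, where $\{A_l\}$ is a Borel partition. Approximate the vector $(I_{A_l})_l$ in $L^1(\mu)$ by a Lipschitz mapping, and project that mapping onto the standard simplex. This gives a Lipschitz partition of unity $(\phi_l)$. The function $\tilde q=\sum_l\phi_l(x)p(x_l,y)$ satisfies $\tilde q\ge\tau$ and $\int\tilde q\,dy=1$, and $\int\max_y|\tilde q-p|\,d\mu$ can be made arbitrarily small.

The error $e(y)=\one-\int\tilde q(x,y)\rho(x)\,d\mu$ is smooth, has mean zero, and is uniformly as small as we wish. Hence $q=\tilde q+\langle\psi(x),e(y)\rangle$ has all the required properties.
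\end{proof}

The last step of the next proof adapts the perturbation argument of Dacorogna and Moser \cite{DM} for a single Jacobian equation.

\begin{proposition}\label{torus}
Assume \eqref{frostman}. Let $c$ be a cost function on $X\times\T$ with $\int\max_yc(x,y)\,d\mu<\infty$. Then for every $\pi\in\Pi(\vec\mu,\lambda)$ and $\varepsilon>0$ there are $T\in\mathcal T(\vec\mu,\lambda)$ and $C_T<\infty$ such that $\big|\int c(x,T(x))\,d\mu-\int c\,d\pi\big|<\varepsilon$ and
\begin{equation}\label{modulus}
\dist(T(x),T(x'))\le C_T\big(\dist(x,x')+|\zeta(x)-\zeta(x')|^\alpha\big).
\end{equation}
\end{proposition}

\begin{proof}
The function $c$ can be approximated in $L^1(\mu;C(\T))$ by simple functions with smooth values. This changes the costs of all plans by a uniformly small amount. So we may assume that $c$ is bounded and uniformly Lipschitz in $y$. We may then assume that $\pi=q\,\mu\otimes\lambda$, with $q$ as in Lemma \ref{smooth}. Let $\theta$ be given by Lemma \ref{random}.

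\emph{A family of diffeomorphisms.} Put $q_0=1$ and $q_j(x,y_1,\dots,y_j)=\int q\,dy_{j+1}\cdots dy_k$. Consider the Knothe--Rosenblatt mapping $\Theta_x:\R^k\to\R^k$,
$$
\Theta_x(y)_j=\frac{1}{q_{j-1}(x,y_1,\dots,y_{j-1})}\int_0^{y_j}q_j(x,y_1,\dots,y_{j-1},w)\,dw .
$$
It commutes with integer translations. Its derivative is triangular and uniformly bounded, and the diagonal entries $q_j/q_{j-1}$ are bounded away from zero. So $\Theta_x$ defines a diffeomorphism of $\T$ with Jacobian $q(x,\cdot)$, bi-Lipschitz uniformly in $x$. Also, $\Theta_x(y)$ is Lipschitz in $x$ uniformly in $y$.

The matrices $\int q(x,y)\rho\rho^\top d\mu$ are positive definite uniformly in $y$. Choose a bounded Lipschitz $\chi:X\to\R^r$ so close to $\rho$ in $L^1(\mu)$ that the smooth matrix function
$$
V(y)=\int q(x,y)\,\rho(x)\chi(x)^\top d\mu
$$
is invertible for all $y$. For a tuple $b=(b_1,\dots,b_r)$ of vectors or matrices, write $\chi\cdot b=\sum_j\chi_jb_j$.

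Let $\mathcal B_t$ be the set of tuples $u=(u_1,\dots,u_r)$ of vector fields $u_j:\T\to\R^k$ with $\|u\|_{C^{1,\theta}}\le t$. We take $t\le1$ so small that $\|\chi(x)\cdot Du(y)\|\le1/2$ for all $u\in\mathcal B_t$, $x$ and $y$. Then
$$
\Psi^u_x(y)=\Theta_x\big(y+\chi(x)\cdot u(y)\big)
$$
is a $C^1$ diffeomorphism of $\T$. It is Lipschitz in $x$, and its inverse is Lipschitz uniformly in $x$. Hence $(x,z)\mapsto(\Psi^u_x)^{-1}(z)$ is Lipschitz.

\emph{The images of the sources.} For $a=(y,b)$ with $y\in\T$, $b\in(\R^k)^r$ and $|b|\le1$, put $G(x,a)=\Theta_x(y+\chi(x)\cdot b)$. Let $W(x,a)$ be the vector of coefficients of the $\R^{r+1}$-valued polynomial
$$
P\longmapsto\big(\rho(x),c(x,y)\big)\;q\big(x,y+\chi(x)\cdot b\big)\,\det\big(I+\chi(x)\cdot P\big),
$$
where $P$ is a tuple of $r$ matrices of size $k\times k$. Apply Lemma \ref{random} with $\eta=t^2$. Denote by $F(y,b,P)$ and $R(y,b,P)$ the polynomials in $P$ with coefficients $\int W(x,a)\,d\mu$ and $R(a)$. Note that $Z$ and $R$ do not depend on $u$. For $u\in\mathcal B_t$ define
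$$
T_u(x)=(\Psi_x^u)^{-1}\big(Z(\zeta(x))\big).
$$
This mapping satisfies \eqref{modulus}.

By 1) of Lemma \ref{random}, the probability densities $y\mapsto h_m(x,\Psi^u_x(y))\det D\Psi^u_x(y)$ concentrate at $T_u(x)$. So for $f\in C(\T)$, dominated convergence, Fubini's theorem and 2) give
\begin{equation}\label{density}
\begin{aligned}
&\int f(T_u(x))\big(\rho(x),c(x,T_u(x))\big)\,d\mu\\
&\qquad=\lim_{m\to\infty}\iint f(y)\big(\rho(x),c(x,y)\big)\,h_m(x,\Psi^u_x(y))\det D\Psi^u_x(y)\,dy\,d\mu\\
&\qquad=\int f(y)\,(F+R)\big(y,u(y),Du(y)\big)\,dy .
\end{aligned}
\end{equation}
Thus for $i\le r$ the measure $\mu_i\circ T_u^{-1}$ has density $(F_i+R_i)(y,u,Du)$.

\emph{The choice of $u$.} For $i\le r$ the function $F_i$ is smooth, and $F_i(y,0,0)=1$ by \eqref{q}. Its linear part in $(b,P)$ is $\sum_j\big(\langle\nabla V_{ij},b_j\rangle+V_{ij}\operatorname{tr}P_j\big)$. We therefore write the vector of the $r$ densities as
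$$
\one+Lu+\Phi(u),\qquad (Lu)_i=\operatorname{div}\sum_jV_{ij}u_j .
$$
The term $\Phi(u)$ has two parts. The first is the Taylor remainder of $F$, a quadratic form in $(u,Du)$ whose coefficients are smooth functions of $(y,u,Du)$. The second is a polynomial in $Du$ whose coefficients are functions of $C^\theta$-norm at most $t^2$, composed with the Lipschitz mapping $y\mapsto(y,u(y))$. Since $C^\theta(\T)$ is a Banach algebra,
\begin{equation}\label{quadratic}
\|\Phi(u)\|_{C^\theta}\le Ct^2\qquad(u\in\mathcal B_t),
\end{equation}
where $C$ does not depend on $t$. Moreover, $\int\Phi(u)\,dy=0$, because the densities have integral $1$ and $Lu$ has integral $0$.

For $g:\T\to\R^r$ with mean zero, put $(Jg)_j=\sum_i(V^{-1})_{ji}\nabla\Delta^{-1}g_i$. Then $LJg=g$. By the Schauder estimates, $J$ is bounded from $C^{\theta'}$ to $C^{1,\theta'}$ for each $\theta'\in(0,1)$. In view of \eqref{quadratic}, the mapping $u\mapsto-J\Phi(u)$ takes $\mathcal B_t$ into itself when $t$ is small.

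The set $\mathcal B_t$ is convex and compact in $C^1$, and this mapping is continuous in the $C^1$ topology. Indeed, if $u^{(l)}\to u$ in $C^1$, then $\Phi(u^{(l)})\to\Phi(u)$ uniformly, and hence in $C^{\theta/2}$ by \eqref{quadratic}. Schauder's fixed point theorem gives $u\in\mathcal B_t$ with $u=-J\Phi(u)$. Then $Lu+\Phi(u)=0$, so $T_u\in\mathcal T(\vec\mu,\lambda)$.

Finally, the last component of \eqref{density} with $f=1$ gives
$$
\int c(x,T_u(x))\,d\mu=\iint cq\,dy\,d\mu+O(t).
$$
It remains to take $t$ small.
\end{proof}

To pass to other targets, let $S:\T\to Y$ be continuous with $\lambda\circ S^{-1}=\nu$, and let $\lambda^y$ be the conditional measures of $\lambda$ on the fibers of $S$. A plan $\pi\in\Pi(\vec\mu,\nu)$ lifts to
\begin{equation}\label{lift}
\tilde\pi=\int\pi^y\otimes\lambda^y\,\nu(dy)\in\Pi(\vec\mu,\lambda),\qquad \int c(x,S(z))\,d\tilde\pi=\int c\,d\pi .
\end{equation}
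If $\max_zc(x,S(z))$ is $\mu$-integrable, Proposition \ref{torus} applies to $\tilde\pi$. Hence $K_c$ is the infimum of the costs of the mappings $S\circ T$, where $T\in\mathcal T(\vec\mu,\lambda)$ satisfies \eqref{modulus}.

For a measure $\mu$ on $\R^d$, let $s(\mu)$ be its Frostman exponent, that is, the supremum of those $s\ge0$ for which $\sup_{x,t}t^{-s}\mu(B(x,t))<\infty$. For our average measure, $s(\mu)=\min_is(\mu_i)$.

\begin{theorem}\label{holder}
Let $X\subset\R^d$ be a Borel set, let $Y=[0,1]^k$ and $\nu=\lambda$. Let $c$ be a cost function with $\int\max_yc(x,y)\,d\mu<\infty$, and let $0<\alpha\le1$.

1) If $\alpha k<s(\mu)$, then \eqref{mininf} holds with the infimum restricted to $\alpha$-H\"older mappings.

2) If $\alpha k>s(\mu)$, then $\mathcal T(\vec\mu,\nu)$ contains no $\alpha$-H\"older mapping.
\end{theorem}

\begin{proof}
In the first case, \eqref{frostman} holds with $\zeta(x)=x$ and some $s>\alpha k$. Since $\T$ is bounded, \eqref{modulus} implies that $T$ is $\alpha$-H\"older. Now use \eqref{lift} with the mapping $S(z)_j=2\dist(z_j,\mathbb Z)$, which is Lipschitz and takes Lebesgue measure on the torus to Lebesgue measure on the cube.

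Conversely, let $T\in\mathcal T(\vec\mu,\nu)$ be $\alpha$-H\"older. Then $T(X\cap B(x,t))$ lies in a ball of radius $Ct^\alpha$, so $\mu(B(x,t))\le C't^{\alpha k}$. Hence $\alpha k\le s(\mu)$.
\end{proof}

\begin{remark}
At $\alpha k=s(\mu)$ an admissible mapping may or may not exist, even for $n=1$. Let $d=k\ge2$ and $\alpha=1$. For $\mu=\lambda$ on the cube, the identity is admissible. On the other hand, by \cite[Lemma 2.4 and Theorem 4.1]{DKK}, there are positive continuous densities on the cube that no Lipschitz mapping takes to $\lambda$.

By \eqref{lift}, assertion 1) also holds when $\nu$ is an image of $\lambda$ under a mapping that is H\"older with every exponent less than $1$. Here we assume $\alpha<1$ and apply the theorem with a slightly larger exponent. By \cite{RY}, this covers all targets with a positive continuous density on the cube.
\end{remark}

Recall that a Peano continuum is a compact, connected and locally connected metrizable space. Schoenfeld's theorem \cite{Schoenfeld} states that a Borel probability measure with full support on a Peano continuum is the image of $\lambda$ on $[0,1]$ under a continuous mapping.

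\begin{theorem}\label{continuous}
Let $X$ and $Y$ be metrizable Souslin spaces, and let the support $Y_0$ of $\nu$ be a Peano continuum. Let $c$ be a cost function with $\int\max_{y\in Y_0}c(x,y)\,d\mu<\infty$. Then for arbitrary atomless $\mu_1,\dots,\mu_n$, equality \eqref{mininf} holds with the infimum restricted to continuous mappings.
\end{theorem}

\begin{proof}
We first find a continuous $\zeta:X\to[0,1]$ with $\mu\circ\zeta^{-1}=\lambda$; see \cite{Kellerer2} for general results of this kind. Take continuous functions $f_l:X\to[0,1]$ that separate points, and put $f=\sum_l2^{-l}U_lf_l$, where the $U_l$ are independent and uniform on $[0,1]$. For $x\ne x'$ we have $\mathbb P(f(x)=f(x'))=0$. Since $\mu$ is atomless, Fubini's theorem gives a realization with $(\mu\otimes\mu)\{f(x)=f(x')\}=0$. The distribution function of this $f$ is continuous, and its composition with $f$ is the required $\zeta$.

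Thus \eqref{frostman} holds with $d=k=s=1$ and $\alpha=1/2$, and the mappings satisfying \eqref{modulus} are continuous. It remains to use \eqref{lift}, where $S$ is the mapping $z\mapsto2\dist(z,\mathbb Z)$ followed by the mapping from Schoenfeld's theorem.
\end{proof}

\begin{remark}
The condition on the support is necessary whenever $X$ is a Peano continuum and $\mu$ has full support. Indeed, if $T$ is continuous and admissible, then the support of $\nu$ is $T(X)$, which is again a Peano continuum.

The condition on $c$ cannot be omitted either. Let $n=1$, $X=Y=[0,1]$ and $\mu=\nu=\lambda$. Let $I_1,I_2,I_3$ be the consecutive open thirds of $[0,1]$, and put
$$
U=(I_1\times I_3)\cup(I_2\times I_1)\cup(I_3\times I_2),\qquad c=\dist(\,\cdot\,,\R^2\setminus U)^{-1/2}.
$$
The uniform distribution on $U$ is a plan of finite cost. But every mapping of finite cost sends almost all of $I_1$ to $I_3$ and almost all of $I_2$ to $I_1$, so it is discontinuous at $1/3$.
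\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{Bogachev} V. I. Bogachev, \emph{Measure Theory}, Springer, 2007.
\bibitem{BKP} V. I. Bogachev, A. N. Kalinin, S. N. Popova, On the equality of values in the Monge and Kantorovich problems, \emph{J. Math. Sci.} 238 (2019), 377--389.
\bibitem{BG} Y. Brenier, W. Gangbo, $L^p$ approximation of maps by diffeomorphisms, \emph{Calc. Var. Partial Differential Equations} 16 (2003), 147--164.
\bibitem{DM} B. Dacorogna, J. Moser, On a partial differential equation involving the Jacobian determinant, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 1--26.
\bibitem{Dubins} L. E. Dubins, On extreme points of convex sets, \emph{J. Math. Anal. Appl.} 5 (1962), 237--244.
\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz, Relations among certain ranges of vector measures, \emph{Pacific J. Math.} 1 (1951), 59--74.
\bibitem{DKK} M. Dymond, V. Kalu\v za, E. Kopeck\'a, Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant, \emph{Geom. Funct. Anal.} 28 (2018); arXiv:1704.01940.
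\bibitem{Edwards} D. A. Edwards, On a theorem of Dvoretsky, Wald, and Wolfowitz concerning Liapounov measures, \emph{Glasgow Math. J.} 29 (1987), 205--220.
\bibitem{Ercan} E. Ercan, Vector balancing in convex order, arXiv:2609.38228.
\bibitem{GSCBK} M. Gazdieva, K. Sokolov, J. Chen, E. Burnaev, A. Korotin, Simultaneous neural optimal transport, arXiv:2609.37424.
\bibitem{GH} D. Geman, J. Horowitz, Occupation densities, \emph{Ann. Probab.} 8 (1980), 1--67.
\bibitem{Kellerer1} H. G. Kellerer, A topological version of Liapunov's theorem, \emph{Arch. Math.} 72 (1999).
\bibitem{Kellerer2} H. G. Kellerer, Continuous transformation of Baire measures into Lebesgue measure, \emph{Proc. Amer. Math. Soc.} 130 (2002), 2305--2309.
\bibitem{Lind} J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J. Math. Mech.} 15 (1966), 971--972.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, 148--188.
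\bibitem{NWZ} M. Nutz, R. Wang, Z. Zhang, Martingale transports and Monge maps, arXiv:2209.14432.
\bibitem{Pratelli} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 1--13.
\bibitem{RY} T. Rivi\`ere, D. Ye, Resolutions of the prescribed volume form equation, \emph{NoDEA} 3 (1996), 323--369.
\bibitem{Schoenfeld} A. H. Schoenfeld, Continuous measure-preserving maps onto Peano spaces, \emph{Pacific J. Math.} 58 (1975), 627--642.
\bibitem{SS} P. Shmerkin, V. Suomala, Spatially independent martingales, intersections, and applications, \emph{Mem. Amer. Math. Soc.} 251 (2018), no. 1195.
\bibitem{Sokolov} K. O. Sokolov, On a problem of optimal mixing, arXiv:2411.16651.
\bibitem{WZ} R. Wang, Z. Zhang, Simultaneous optimal transport, arXiv:2201.03483.
\end{thebibliography}
\end{document}
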